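# Active learning of latent linear dynamics: near-optimal trial counts for low-rank networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Holographic optogenetics can stimulate the same neurons that are being recorded, so a measured response can be played back as the next stimulus. We ask how many trials this feedback can save. We consider linear dynamics on $d$ neurons, of rank at most $r$ and operator norm at most one, probed from rest by unit-norm stimuli and observed in Gaussian noise. The goal is an $r$-dimensional latent model that is accurate from $L$ steps after any perturbation. We determine the minimax number of trials, up to powers of $\log d$, for all $r\le d/2$, all $L\ge1$ and all errors $\varepsilon\le1/10$. At constant error it is $rd\,(d/r)^{1/(L+1)}$ for $L\le r$, and $rd$ for $L>r$. Open-loop designs need order $d^2$ trials in the worst case, as does closed-loop estimation of the full matrix. Our algorithm obtains transposed products by relaying probes through the network, and feedforward chains show that its exponents are optimal.

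## 1 Introduction

The activity of a neural population often lies near a subspace of low dimension. A common aim of a photostimulation experiment is to find this subspace and the dynamics within it. Since a session contains a limited number of trials, it is natural to choose each stimulus using the responses already seen.

Wagenmaker et al. [1] formulated this design problem as active regression of a low-rank matrix. Their method targets the estimated right singular vectors, and in experiments it saves up to about half of the trials. Their analysis concerns the estimation error under given inputs. It leaves open how large the gain from feedback can be, and which procedure attains it.

Here we answer both questions for low-rank linear dynamics with unit-norm stimuli and Gaussian observation noise. The answer depends on what is to be learned. For the full $d\times d$ matrix in operator norm, feedback saves only a constant factor in the worst case. For a latent model of the dynamics, it can save a factor of $d/r$, up to logarithms. At constant error, a model that must be valid after $L\le r$ steps permits a saving of $(d/r)^{L/(L+1)}$ and no more, again up to logarithms.

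The algorithm uses a feature of photostimulation that general regression lacks: inputs and outputs are indexed by the same neurons. We also treat the sparse nonnegative stimuli of [1] when $L$ is large, and recordings of several frames per trial when the rank is fixed.

## 2 Related Work

**Active Learning of Neural Dynamics.** Low-rank networks [2] and feedforward chains [3] are standard models of population activity. Finite-time input design for linear systems without a rank constraint is studied in [4]. Müller et al. [5] compare stimulation objectives numerically, and observe that accuracy for the latent dynamics and accuracy for the full system can favor different designs. We prove that these two goals have polynomially different costs.

**Adaptive Sensing and Power Methods.** Adaptivity gains at most a logarithmic factor in minimax sparse estimation [6]. It gains a polynomial factor in bandit phase retrieval [7] and low-rank bandits [8], where a weak estimate is used to make later measurements more informative. We use the same principle. Our iteration is a noisy power method [9] applied to a Gaussian sketch [10]. Feeding outputs back as inputs also appears in gain estimation for linear systems [11].

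**Matrix-Vector Query Complexity.** Without the transpose, low-rank recovery can require $d$ exact products [12, 13]. With exact products, however, the range of a rank-$r$ matrix is found from $r$ queries, so the hierarchy proved here is an effect of noise. Lower bounds that track the growth of overlap with a planted signal appear in [14, 15, 16]. In particular, we take the idea of a determinant potential from Simchowitz, El Alaoui and Recht [14]. Those bounds count exact queries or rounds of queries. To our knowledge, neither the relay construction below nor the resulting exponents have appeared before.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Projectors are orthogonal, and $P^\perp=I-P$. The columns of $\mathrm{orth}(Z)$ are an orthonormal basis for the column space of $Z$. The letters $c,C$ denote positive absolute constants. Throughout, $d$ exceeds an absolute constant, and
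$$1\le r\le d/2,\qquad L\ge1,\qquad 0<\varepsilon\le1/10,\qquad D:=d/r .$$

### 3.1 Low-Rank Dynamics

The activity follows $x_{j+1}=Ax_j$, where $A$ is an unknown member of
$$\mathcal A_r=\{A\in\mathbb R^{d\times d}:\ \operatorname{rank}A\le r,\ \|A\|\le1\}.$$
We assume no symmetry, spectral gap, incoherence or condition number bound. Trial $t$ starts from rest, sets $x_0=u_t$ for a chosen stimulus with $|u_t|\le1$, and returns
$$z_t=Au_t+\eta_t,\qquad \eta_t\sim\mathcal N(0,I_d)\ \text{independently}. \tag{1}$$
This is the vector regression model of [1, Section 4.2] with a square matrix. A *closed-loop* strategy chooses $u_t$ from earlier responses and its own randomness. An *open-loop* strategy draws all its stimuli, possibly at random, before seeing any response.

### 3.2 Latent Models

A *latent model* is a rank-$r$ projector $P$ together with a matrix $\widehat A=P\widehat AP$ satisfying $\|\widehat A\|\le1$. It is *$(L,\varepsilon)$-accurate* if
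$$\|P^\perp A^L\|\le\varepsilon\qquad\text{and}\qquad\|(\widehat A-A)A^L\|\le\varepsilon .$$
Thus, $L$ steps after any unit perturbation, the activity is close to the latent subspace and the model predicts its next step. Telescoping gives the roll-out guarantee $\|\widehat A^jA^L-A^{L+j}\|\le j\varepsilon$ for every $j$.

Let $N_L(\varepsilon)$ be the least number of trials with which some closed-loop strategy returns an $(L,\varepsilon)$-accurate model with probability at least $2/3$, for every $A\in\mathcal A_r$. All other minimax trial counts use the same success probability.

## 4 Active Learning of Latent Dynamics

### 4.1 The Minimax Number of Trials

Define
$$
g_L(\varepsilon)=
\begin{cases}
\sqrt D/\varepsilon^2, & L=1,\\[3pt]
\max\Big\{\varepsilon^{-2},\ \min\big\{(D/\varepsilon^4)^{\frac1{L+1}},\ (D^3/\varepsilon^8)^{\frac1{3L+2}}\big\}\Big\}, & 2\le L\le r,\\[3pt]
\varepsilon^{-2}, & L>r .
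\end{cases}
$$

**Theorem 1.** *In model (1),*
$$\frac{c\,rd\,g_L(\varepsilon)}{\log^4d}\ \le\ N_L(\varepsilon)\ \le\ C\,rd\,g_L(\varepsilon)\log^6d .$$
*The upper bound is attained by a polynomial-time strategy that is given only $d,r,L$ and $\varepsilon$.*

For $2\le L\le r$ the learning curve has three regimes.

| Error | Trials, up to powers of $\log d$ |
|---|---|
| $\varepsilon\ge D^{-1/(4L)}$ | $rd\,(D/\varepsilon^4)^{1/(L+1)}$ |
| $D^{-3/(6L-4)}\le\varepsilon\le D^{-1/(4L)}$ | $rd\,(D^3/\varepsilon^8)^{1/(3L+2)}$ |
| $\varepsilon\le D^{-3/(6L-4)}$ | $rd/\varepsilon^2$ |

The next result, proved by standard arguments, gives the two baselines.

**Theorem 2.** *In model (1), each of the following tasks has minimax trial count $\Theta(d^2/\varepsilon^2)$ over $\mathcal A_r$:*

*(a) finding an $(L,\varepsilon)$-accurate model by an open-loop strategy, for any $L$;*

*(b) finding a matrix $\widehat A$ with $\|\widehat A-A\|\le\varepsilon$ by a closed-loop strategy.*

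At fixed rank and error, the closed-loop cost is therefore $d^{3/2},d^{4/3},d^{5/4},\dots$ for $L=1,2,3,\dots,r$, and $d$ afterwards, up to logarithms. The open-loop cost remains $d^2$.

For intuition, consider a chain of orthogonal activity patterns $q_0\to q_1\to\dots\to q_L$. A random stimulus has squared overlap about $1/d$ with $q_0$. Averaging $gd$ responses and normalizing moves this overlap one link along the chain and multiplies it by $g$. Playback alone thus finds $q_L$ when $g^L\approx d$.

The same budget also pays for sending $g$ separate probes down the chain. If $q_L$ were known, the outputs would reveal $g$ coordinates of $q_0$ and raise the starting overlap to $g/d$. Alternating the two operations removes the need to know $q_L$, and the threshold becomes $g^{L+1}\approx d$.

### 4.2 The Relay Algorithm

Given $x\ne0$ and $\nu>0$, play $x/|x|$ for $\lceil|x|^2/\nu^2\rceil$ trials, average the responses, and multiply by $|x|$. After adding independent noise to top up the variance, we have exactly $Ax+\mathcal N(0,\nu^2I)$. For $x=0$ no trial is needed. Hence, for a matrix $S$ with $k$ columns, we can obtain
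$$AS+\nu\Xi\quad\text{using at most}\quad k+\|S\|_F^2/\nu^2\quad\text{trials}, \tag{2}$$
where $\Xi$ is a fresh standard Gaussian matrix.

A *relay* of depth $m$ with noise levels $\nu_1,\dots,\nu_m$ starts from $S_0$ and computes $S_j=AS_{j-1}+\nu_j\Xi_j$. Its output is
$$S_m=A^mS_0+\sum_{j=1}^m\nu_jA^{m-j}\Xi_j. \tag{3}$$

Algorithm 1 runs a power method on $M^{-1/2}A^mE$. The sketch $E$ is narrow enough that relaying all its columns is affordable, which provides transposed products. The weight $M$ discounts directions that have already been learned. The block size is $p=\lceil C_0(r+\log d)\rceil$ for a large constant $C_0$.

> **Algorithm 1:** $\mathrm{Refine}(M,m,\delta,b,g)$
>
> 1. Set $n=\min\{d,\ p\lceil g/b^2\rceil\}$, $\kappa=(3m)^{-2}$, $R=M^{-1/2}$ and $Y=0\in\mathbb R^{d\times p}$.
> 2. Draw $E\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1/n)$ entries.
> 3. Repeat $\lceil\log_2(100d)\rceil$ times:
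>    - *Backward step.* Relay $E$ to depth $m$ with $\nu_j^2=(\kappa/n)\max\{b^{-2j},\delta^2\}$, obtaining $T$. Draw a standard Gaussian $G\in\mathbb R^{n\times p}$. Set $V=T^\top RY+2\delta n^{-1/2}G$ and $X=\mathrm{orth}(V)$.
>    - *Forward step.* Relay $EX$ to depth $m$ with $\nu_j^2=\kappa\max\{1/(ng^j),\ \delta^2/d\}$, obtaining $Z$. Set $Y=\mathrm{orth}(RZ)$.
> 4. Return $M'=600\,(M+\delta^{-2}ZZ^\top)$.

At most two calls are needed, and $P$ projects onto the top $r$ eigenvectors of the final weight. When $r<L\le\lceil\log d\rceil$ we use plain playback instead. Appendix A gives the parameters and the analysis. Appendix B proves the lower bound.

## 5 Consequences for Photostimulation Experiments

### 5.1 Sparse Nonnegative Stimuli

The simulations in [1] use the input set $\mathcal U_\gamma=\{u\in[0,1]^d:\|u\|_1\le\gamma\}$.

**Theorem 3.** *Replace the unit ball in (1) by $\mathcal U_\gamma$, where $\gamma$ is an integer with $r\le\gamma\le\sqrt d$. Let $L>\min\{r,\log d\}$. The minimax number of closed-loop trials for an $(L,\varepsilon)$-accurate model is $rd^2/(\gamma^2\varepsilon^2)$, up to powers of $\log d$. Open-loop strategies need at least $c\,d^2/(\gamma\varepsilon^2)$ trials.*

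In this range, feedback saves at least a factor $\gamma/r$, up to logarithms.

### 5.2 Recording Several Frames

An experiment can record the response over time, and so observe $A^Lu$ directly. This does not change the exponents.

**Theorem 4.** *Fix $r$ and $\tau\ge1$, and let $d$ be large in terms of $r$. Suppose a stimulus with $|u|\le1$ returns all of $Au,\dots,A^\tau u$, each with independent $\mathcal N(0,I_d)$ noise. The minimax number of closed-loop trials for an $(L,\varepsilon)$-accurate model lies between $c_{r,\tau}\,d\,g_L(\varepsilon)$ and $C\,rd\,g_L(\varepsilon)\log^6d$.*

Theorems 2–4 are proved in Appendix C.

## 6 Discussion

In this model, a modest gain for estimating connectivity is compatible with a very large gain for estimating latent dynamics. Feedforward transients set the limit on the latter.

The results have three limitations. First, the dynamics are linear and exactly low rank, without the diagonal terms of [1] and without process noise. Second, for $\mathcal U_\gamma$ we determine the rate only in the range of Theorem 3, and the rate for short transients is not settled here. Third, the bounds are worst-case, and we have not optimized constants or logarithms. They do not predict the numerical saving in a recording of a few hundred neurons.

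## Appendix A. Proof of the Upper Bound in Theorem 1

### A.1 Reductions and Gaussian Estimates

It suffices to find $P$ with $\|P^\perp A^L\|\le C\varepsilon$. Indeed, apply (2) to an orthonormal basis of the range of $P$, with $\nu=\varepsilon/(3\sqrt d)$. This takes $O(rd/\varepsilon^2)$ trials and, with high probability, estimates $PAP$ within $\varepsilon$. Dividing by $1+\varepsilon$ gives a latent model with $\|\widehat A-PAP\|\le2\varepsilon$. Then
$$(\widehat A-A)A^L=(\widehat A-PAP)A^L-PAP^\perp A^L-P^\perp A^{L+1}$$
has norm $O(\varepsilon)$. Constant factors in the error are harmless, because
$$g_L(\varepsilon/K)\le K^2g_L(\varepsilon)\qquad(K\ge1). \tag{4}$$

Applying (2) to $S=I$ with the same $\nu$ estimates $A$ within $\varepsilon$, using $O(d^2/\varepsilon^2)$ open-loop trials. The top $r$ left singular vectors of the estimate give $\|P^\perp A\|\le2\varepsilon$, and the same data estimate $PAP$. This proves the upper bounds in Theorem 2. It also proves the upper bound in Theorem 1 when $p>d$, so assume $p\le d$.

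For a standard Gaussian $n_1\times n_2$ matrix $G$ with $n_1\le n_2$, all singular values lie within $\sqrt{n_1}+t$ of $\sqrt{n_2}$ with probability at least $1-2e^{-t^2/2}$ [17]. For large $C_0$, each of the following therefore fails with probability at most $d^{-2}$:

- **(G1)** $\|G\|\le3\sqrt{\max\{n_1,n_2,p\}}$, for any shape.
- **(G2)** $\frac34n_2I\preceq GG^\top\preceq\frac54n_2I$, if $n_1\le2r$ and $n_2\ge p/2$.
- **(G3)** $\|G\|^2\le p/8$, if $n_1,n_2\le2r$.

We use these bounds $O(\log^2d)$ times, always for matrices that are standard Gaussian given the past. In the rest of this appendix we work on the event that all of them hold. The strategy stops if it would exceed its trial budget.

For a matrix $S$, put $\|v\|_S=\min\{|a|:Sa=v\}$, with value $\infty$ outside the range of $S$. Comparing the support functions of the two ellipsoids shows that $SS^\top\succeq S'S'^\top$ if and only if $\|\cdot\|_S\le\|\cdot\|_{S'}$.

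**Lemma A.1.** *Let $\Pi$ be a fixed projector of rank $k\le2r$, and let $S=\Pi S$ be a fixed matrix with $p$ columns. Let $W$ have $p$ independent $\mathcal N(0,\Sigma)$ columns. Outside one failure of (G2) or (G3),*
$$\Pi(S+W)(S+W)^\top\Pi\succeq\tfrac12SS^\top+\tfrac p4\Pi\Sigma\Pi .$$

*Proof.* Use coordinates on the range of $\Pi$. Multiplying on the right by a fixed orthogonal matrix, we may assume $S=[S_1,0]$, where $S_1$ has $k$ columns. Write $\Pi W=[W_1,W_2]$ with $W_i=(\Pi\Sigma\Pi)^{1/2}G_i$ and $G_i$ standard Gaussian. The left side is at least
$$\tfrac12S_1S_1^\top-W_1W_1^\top+W_2W_2^\top .$$
By (G2) and (G3), $G_2G_2^\top-G_1G_1^\top\succeq(3p/8-p/8)I$. ∎

**Lemma A.2.** *If $\|\Pi^\perp Z\|\le\sigma$ and $X=\mathrm{orth}(Z)$, then $\|v\|_{\Pi X}^2\le|v|^2+\sigma^2\|v\|_{\Pi Z}^2$.*

*Proof.* If $v=\Pi Za$, write $Za=Xa'$. Then $\Pi Xa'=v$ and $|a'|^2=|v|^2+|\Pi^\perp Za|^2$. ∎

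From now on, $\Pi$ projects onto the sum of the row and column spaces of $A$. It has rank at most $2r$, and $A=\Pi A\Pi$.

### A.2 Analysis of Algorithm 1

Let $\Pi_A$ project onto the column space of $A$, and put $\omega(M)=\|\Pi_A^\perp M\Pi_A^\perp\|$.

**Lemma A.3.** *Let $1\le m\le\lceil\log d\rceil$, $0<\delta\le1$, $1\le b\le1/\delta$ and $M\succeq I$. Suppose*
$$g\ge\delta^{-2},\qquad g^{m+1}\ge Db^2/\delta^2,\qquad\|M^{-1/2}A^{m-j}\|\le\delta b^j\quad(1\le j\le m).$$
*Then Algorithm 1 uses $O(m^3pdg\log d)$ trials and returns $M'\succeq I$ with*
$$\|M'^{-1/2}A^m\|\le\delta,\qquad\omega(M')\le600(\omega(M)+1).$$

*Proof.* The hypotheses and the choice of $n$ give
$$p\le n\le d,\qquad nb^2\le2pg,\qquad ng^m\ge d/\delta^2. \tag{5}$$
By (G1) and (G2), $\|E\|\le3\sqrt{d/n}$, $\|AE\|\le2$ and $A^mEE^\top (A^m)^\top\succeq\frac34A^m(A^m)^\top$. Put $B=RA^mE$. Let $\Pi_1$ and $\Pi_2$ project onto its column and row spaces.

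*Forward step.* By (5), $d\nu_m^2=\kappa\delta^2$, and $p\nu_j^2\le\kappa\delta^2$ for every $j$. Write $Z=A^mEX+W$ as in (3). For $j<m$ we have $\|A^{m-j}\Xi_j\|\le\|\Pi\Xi_j\|\le3\sqrt p$, while $\|\Xi_m\|\le3\sqrt d$. Hence
$$\|W\|\le3m\sqrt\kappa\,\delta=\delta .$$
The columns of $RW$ are independent centered Gaussians with a common covariance. Lemma A.1 gives
$$\Pi_1RZZ^\top R\Pi_1\succeq\tfrac12BXX^\top B^\top,\qquad\|\Pi_1^\perp RZ\|\le\delta. \tag{6}$$

The same estimates give $\|S_j\|\le3+3\nu_j\sqrt d$ for $j\ge1$. Thus $\|S_j\|_F^2\le18p(1+d\nu_j^2)$, and also $\|S_0\|_F^2\le9pd/n$. The schedule satisfies
$$\nu_j^{-2}\le dg/\kappa,\qquad (n\nu_1^2)^{-1}\le g/\kappa,\qquad\nu_{j-1}^2/\nu_j^2\le g\quad(j\ge2).$$
By (2), each of the $m$ products costs $O(pdg/\kappa)$ trials.

*Backward step.* Here $\nu_j\sqrt n\le\sqrt\kappa$. For $j\ge1$, the matrix $AS_{j-1}$ has rank at most $r$ and norm at most $2+3m\sqrt\kappa=3$. So $\|S_j\|_F^2\le18(r+nd\nu_j^2)$, and also $\|S_0\|_F^2\le9d$. The schedule satisfies
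$$\nu_j^{-2}\le ng/\kappa,\qquad\nu_1^{-2}\le nb^2/\kappa,\qquad\nu_{j-1}^2/\nu_j^2\le b^2\quad(j\ge2).$$
By (2) and (5), each product again costs $O(pdg/\kappa)$ trials. This proves the trial count.

Since $\|RA^{m-j}\|\le\min\{1,\delta b^j\}$, we have $\nu_j^2\|RA^{m-j}\|^2\le\kappa\delta^2/n$. The columns of $R(T-A^mE)$ are therefore independent centered Gaussians with a common covariance at most $\frac{\delta^2}{9n}I$. The matrix $Y$ is fixed before this relay, so
$$V=B^\top Y+G'Q+2\delta n^{-1/2}G,\qquad\|Q\|\le\delta/(3\sqrt n),$$
where $G'$ and $G$ are independent standard Gaussian $n\times p$ matrices.

By (G1), $\|\Pi_2G'Q\|^2\le p\delta^2/n$. Condition on $G'$ and apply Lemma A.1 with $S=B^\top Y+\Pi_2G'Q$. Using $SS^\top\succeq\frac12B^\top YY^\top B-(p\delta^2/n)\Pi_2$, we obtain
$$\Pi_2VV^\top\Pi_2\succeq\tfrac14B^\top YY^\top B+\frac{p\delta^2}{2n}\Pi_2,\qquad\|\Pi_2^\perp V\|\le7\delta. \tag{7}$$

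*Convergence.* Let $\mathcal L$ and $\mathcal R$ be the spans of the left and right singular vectors of $B$ with singular value at least $20\delta$. Define
$$\alpha=\max_{v\in\mathcal R,\,|v|\le1}\|v\|_{\Pi_2X}^2,\qquad\beta=\max_{y\in\mathcal L,\,|y|\le1}\|y\|_{\Pi_1Y}^2 .$$
Each unit $y\in\mathcal L$ equals $Bv$ for some $v\in\mathcal R$ with $|v|\le1/(20\delta)$. Hence $\|y\|_{BX}^2\le\alpha/(400\delta^2)$. By (6) and Lemma A.2, a forward step gives
$$\beta\le1+2\alpha/400\le1+\alpha/2 .$$
In the same way, (7) shows that a backward step gives
$$\alpha\le1+196\beta/400\le1+\beta/2 .$$
The term $\frac{p\delta^2}{2n}\Pi_2$ in (7) gives $\alpha\le1+98n/p\le100d$ after the first backward step. Every later step halves the excess over $2$, so the final $X$ has $\alpha\le3$.

It follows that $3\Pi_2XX^\top\Pi_2$ dominates the projector onto $\mathcal R$. Since $BX=RZ-RW$,
$$BB^\top\preceq3BXX^\top B^\top+400\delta^2I\preceq6RZZ^\top R+406\delta^2I .$$
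Conjugating by $M^{1/2}$ gives $A^m(A^m)^\top\preceq600(\delta^2M+ZZ^\top)=\delta^2M'$. Finally, $\|\Pi_A^\perp Z\|\le\|W\|\le\delta$, which bounds $\omega(M')$. ∎

### A.3 Choice of Parameters

Suppose first that $L\le\min\{r,\lceil\log d\rceil\}$, and let $g=g_L(\varepsilon)$.

If $g^{L+1}\ge D/\varepsilon^4$, call $\mathrm{Refine}(I,L,\varepsilon,1/\varepsilon,g)$. The hypotheses of Lemma A.3 are immediate.

Otherwise $L\ge2$ and $g^{3L+2}\ge D^3/\varepsilon^8$. Dividing by $g^{2L+2}<D^2/\varepsilon^8$ gives $g^L>D$. Put
$$\delta=\max\{\sqrt\varepsilon,\ (D/g^L)^{1/4}\}\le1,$$
and call
$$M_1=\mathrm{Refine}(I,L-1,\delta,1/\delta,g),\qquad M'=\mathrm{Refine}(M_1,L,\varepsilon,\delta/\varepsilon,g).$$
The first call is valid because $g^L\ge D/\delta^4$. For the second call, the norm hypothesis at $j=1$ is the conclusion of the first. At $j\ge2$ it holds because $\varepsilon(\delta/\varepsilon)^j\ge1$.

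It remains to check $g^{L+1}\ge D\delta^2/\varepsilon^4$. If $\delta^4=D/g^L$, this is equivalent to $g^{3L+2}\ge D^3/\varepsilon^8$. If $\delta^2=\varepsilon$, it follows from $g^L\ge D/\varepsilon^2$ and $g\ge\varepsilon^{-2}$.

After either one call or two, $\omega(M')\le C$. By the Courant–Fischer theorem, the $(r+1)$st largest eigenvalue of $M'$ is at most $C$. The projector $P$ onto its top $r$ eigenvectors satisfies
$$\|P^\perp A^L\|^2\le\varepsilon^2\|P^\perp M'P^\perp\|\le C\varepsilon^2 .$$
The cost is $O(rdg\log^5d)$.

If $L>m:=\lceil\log d\rceil$, call $\mathrm{Refine}(I,m,\varepsilon,1/\varepsilon,e\varepsilon^{-2})$ and use $\|P^\perp A^L\|\le\|P^\perp A^m\|$. The only remaining case is $r<L\le\lceil\log d\rceil$. There $r\le\log d$, and the next lemma finishes the proof.

### A.4 Transients Longer Than the Rank

**Lemma A.4.** *If $r\le\log d$, then $O(r^5pd\,\varepsilon^{-2}\log d)$ trials suffice to find a rank-$r$ projector $P$ with $\|P^\perp A^{r+1}\|\le\varepsilon$.*

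*Proof.* Put $\sigma=\varepsilon/(17r^2)$, $\theta=\sqrt2\sigma$, $\rho=4r\theta$ and $K=r\lceil\log_2(40d)\rceil$. Starting from $X_0=0\in\mathbb R^{d\times p}$, compute
$$Z_t=AX_{t-1}+\frac{\sigma}{3\sqrt d}\Xi_t,\qquad X_t=\mathrm{orth}(Z_t),\qquad1\le t\le K+2 .$$
Let $P$ project onto the top $r$ left singular vectors of $Z_{K+2}$. The cost follows from (2). Each noise matrix has norm at most $\sigma$, so $\|P^\perp AX_{K+1}\|\le2\sigma$.

Write $|v|_t=\|v\|_{\Pi X_t}$. For $v$ in the range of $\Pi$, Lemmas A.1 and A.2 give
$$|v|_1^2\le40d|v|^2,\qquad|Av|_{t+1}^2\le|Av|^2+\theta^2|v|_t^2 .$$
Consequently, any sequence in that range with $Av_{j+1}=\theta v_j$ satisfies
$$|v_0|_{K+1}^2\le\sum_{j<K}|v_j|^2+40d|v_K|^2. \tag{8}$$

We use one elementary fact twice. If a monic polynomial of degree at most $r$ has all roots of modulus at most $a\le1/r$, then its nonleading coefficients have absolute sum at most $(1+a)^r-1\le2ra$.

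Factor $A=U_1U_2^\top$ with $U_i\in\mathbb R^{d\times r}$, and let $\chi$ be the characteristic polynomial of $U_2^\top U_1$. By Cayley–Hamilton, $A\chi(A)=0$. Write $\chi=\chi_0\chi_1$ with real monic factors, where $\chi_0$ contains exactly the roots of modulus below $\rho$. Let $q=\deg\chi_1$.

Fix a unit vector $x$ and set $w=A\chi_0(A)x$. Since $r\rho\le1/2$,
$$|w|\le2,\qquad\chi_1(A)w=0,\qquad|A^qw-A^{r+1}x|\le2r\rho. \tag{9}$$
If $q=0$, then $w=0$, and (9) already proves the claim.

Otherwise, $A$ is invertible on $\ker\chi_1(A)$, and this kernel lies in the column space of $A$. Let $J$ be $\theta$ times that inverse, and set $v_j=J^jA^{q-1}w$. Then $Av_{j+1}=\theta v_j$, and $|v_j|\le2$ for $j<q$.

The operator $J$ is annihilated by a monic polynomial of degree $q$ whose roots have modulus at most $\theta/\rho=1/(4r)$. Hence
$$|v_{j+q}|\le\tfrac12\max_{0\le i<q}|v_{j+i}|,$$
and so $|v_j|\le2\cdot2^{-\lfloor j/r\rfloor}$. Now (8) gives $|v_0|_{K+1}^2\le7r$. Thus $A^qw=Av_0=AX_{K+1}a$ for some $a$ with $|a|\le\sqrt{7r}$. By (9),
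$$|P^\perp A^{r+1}x|\le2\sigma\sqrt{7r}+2r\rho\le17r^2\sigma=\varepsilon .\qquad∎$$

## Appendix B. Proof of the Lower Bound in Theorem 1

Fix a strategy that uses $N$ trials and is accurate with probability at least $2/3$ on every $A\in\mathcal A_r$.

### B.1 Persistent Activity

Put $s=10\varepsilon$. By a volume argument, the operator-norm unit ball of $\mathbb R^{(d-r)\times r}$ contains a $1/2$-separated set $\mathcal B$ of size at least $2^{r(d-r)}$. Let $A_B$ be the projector onto the graph $\{(x,sBx):x\in\mathbb R^r\}$. Then $\|A_B-A_0\|\le s$.

We have $[-sB',\ I]\binom{I}{sB}=s(B-B')$, and both factors have norm at most $\sqrt2$. Distinct $B,B'\in\mathcal B$ therefore satisfy
$$\|A_B-A_{B'}\|\ge\|(I-A_{B'})A_B\|\ge s/4>2\varepsilon .$$

Take $A=OA_BO^\top$, with $B$ uniform on $\mathcal B$ and $O$ an independent Haar orthogonal matrix. Then $A^L=A$. Since $P$ and $A$ are projectors of equal rank, accuracy implies $\|P-A\|=\|P^\perp A\|\le\varepsilon$. An accurate model and $O$ thus determine $B$.

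Apply Fano's inequality conditionally on $O$, and bound the mutual information by the divergence from the experiment with matrix $OA_0O^\top$. This gives
$$\sum_{t=1}^N\mathbb E\,|(A_B-A_0)O^\top u_t|^2\ge c\,rd. \tag{10}$$
Inequality (10) holds for any input set. For the unit ball it yields
$$N\ge c\,rd/\varepsilon^2. \tag{11}$$

### B.2 The Weights of the Chain

Put $\bar\varepsilon=5\varepsilon$ and $g=g_L(\bar\varepsilon)$. By (4), $g\ge g_L(\varepsilon)/25$. If $g=\bar\varepsilon^{-2}$, then (11) suffices. So assume $g>\bar\varepsilon^{-2}$, which implies $L\le r$.

**Lemma B.1.** *There are $s_1,\dots,s_L\in(0,1]$ with product $\bar\varepsilon$, and numbers $\ell_0,\dots,\ell_L$, such that*
$$\ell_L=D,\qquad\ell_i=gs_i^2\,\ell_{i-1},\qquad1\le gs_i^2\le\ell_{i-1}\qquad(1\le i\le L).$$

*Proof.* The two equalities define the $\ell_i$. It suffices to choose $s_i\in[\bar\varepsilon,1]$ with product $\bar\varepsilon$ such that
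$$gs_i^2\prod_{j=i}^Lgs_j^2\le D\qquad(1\le i\le L). \tag{12}$$
For $L=1$, take $s_1=\bar\varepsilon$.

For $L\ge2$ we have $g^{L+1}\bar\varepsilon^4\le D$ and $g^{3L+2}\bar\varepsilon^8\le D^3$. Take
$$s_2=\min\{1,(D/g^L)^{1/4}\},\qquad s_1=\bar\varepsilon/s_2,\qquad s_i=1\quad(i\ge3).$$
Since $D/g^L\ge g\bar\varepsilon^4\ge\bar\varepsilon^2$, all weights lie in $[\bar\varepsilon,1]$. We check (12) in three cases.

- For $i=1$, the left side is $\max\{g^{L+1}\bar\varepsilon^4,\ (g^{3L+2}\bar\varepsilon^8/D)^{1/2}\}\le D$.
- For $i=2$, it is $g^Ls_2^4\le D$.
- For $i\ge3$, it is at most $g^{L-1}\le D/(g\bar\varepsilon^2)^2\le D$. ∎

### B.3 Information Along the Chain

If $L>\log d$ or $D<C\log^4d$, then $g_L(\varepsilon)=O(\varepsilon^{-2}\log^2d)$, and (11) suffices. So assume $L\le\log d$ and $D\ge C\log^4d$, with $C$ large.

Put $k=\lfloor r/L\rfloor$, $h=\lfloor d/(L+1)\rfloor$ and $\zeta=1/(8L)$. Choose $L+1$ disjoint blocks of $h$ neurons. For $0\le i\le L$, let $U_i\in\mathbb R^{d\times k}$ have independent standard Gaussian entries on block $i$ and zeros elsewhere. Set
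$$A=\sum_{i=1}^La_iU_iU_{i-1}^\top,\qquad a_i=\frac{s_i}{(1+\zeta)^2h}.$$

Let $\mathcal E$ be the event that the singular values of every $U_i$ lie in $[(1-\zeta)\sqrt h,(1+\zeta)\sqrt h]$. By the Gaussian bound in Section A.1, it has probability at least $0.99$. On $\mathcal E$ we have $A\in\mathcal A_r$. Moreover,
$$A^L=a_1\cdots a_L\,U_L(U_{L-1}^\top U_{L-1})\cdots(U_1^\top U_1)U_0^\top ,$$
so on $\mathcal E$,
$$\|P^\perp A^L\|\ge\bar\varepsilon\Big(\frac{1-\zeta}{1+\zeta}\Big)^{2L}\frac{\|P^\perp U_L\|}{\sqrt h}\ge\frac{\bar\varepsilon}{2}\,\frac{\|P^\perp U_L\|}{\sqrt h}. \tag{13}$$

Suppose, for a contradiction, that
$$N\le\xi khg,\qquad\xi=\frac1{16000\,L\log d}.$$
Put $\lambda=200k\log d$ and $s_{L+1}=a_{L+1}=0$. Define the random quantities
$$w_{t,i}=U_i^\top u_t,\qquad\Gamma_0=0,\qquad\Gamma_i=a_i^2\sum_{t=1}^Nw_{t,i-1}w_{t,i-1}^\top,\qquad H_i=2h\Gamma_i+\lambda\ell_iI_k .$$
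The matrix $\Gamma_i$ measures how strongly layer $i$ has been driven. The next lemma shows that it limits how well the stimuli can align with that layer.

**Lemma B.2.** *With probability at least $0.97$, the event $\mathcal E$ holds and*
$$\sum_{t=1}^Nw_{t,i}^\top H_i^{-1}w_{t,i}\le10N\qquad\text{for all }0\le i\le L .$$

*Proof.* Fix $i$. Let $\mathcal G_t$ be generated by the strategy's randomness, all $U_l$ with $l\ne i$, and the first $t$ responses.

Given the other layers, $U_i$ enters the response only through $a_iU_iw_{t,i-1}$ and $a_{i+1}U_{i+1}U_i^\top u_t$. These terms are linear in $U_i$ and lie in different blocks. So $U_i$ is Gaussian given $\mathcal G_t$. Write $m_t$ for its mean and $(I+\Lambda_t)^{-1}$ for its covariance. As a quadratic form on matrices $\Delta$ supported on block $i$,
$$\Lambda_t[\Delta]=\sum_{j\le t}\Big(a_i^2|\Delta w_{j,i-1}|^2+a_{i+1}^2|U_{i+1}\Delta^\top u_j|^2\Big),$$
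where the first term is absent for $i=0$.

Given $\mathcal G_{t-1}$, the increment $m_t-m_{t-1}$ is centered Gaussian with covariance $(I+\Lambda_{t-1})^{-1}-(I+\Lambda_t)^{-1}$. These covariances sum to $I-(I+\Lambda_t)^{-1}$, which is at most $I$ and at most $\Lambda_t$.

Fix a unit vector $v\in\mathbb R^k$. The martingale $m_tv$ has accumulated conditional covariance $\Sigma_t\preceq I$. Summing $\Lambda_t[e_av^\top]$ over the coordinates $a$ of block $i$ gives
$$\operatorname{tr}\Sigma_t\le h\,v^\top\Gamma_iv+Na_{i+1}^2\|U_{i+1}\|^2 .$$
On $\mathcal E$, the last term is at most $Ns_{i+1}^2/h\le k\ell_i$, by Lemma B.1.

We now use the method of mixtures, as in [18]. Averaging the martingales $\exp(\langle y,m_tv\rangle-\frac12y^\top\Sigma_ty)$ over standard Gaussian $y$ gives the mean-one martingale
$$\det(I+\Sigma_t)^{-1/2}\exp\Big(\tfrac12(m_tv)^\top(I+\Sigma_t)^{-1}m_tv\Big).$$
It is at least $\exp(\frac14|m_tv|^2-\frac12\operatorname{tr}\Sigma_t)$. By Ville's inequality, with probability at least $1-d^{-4k}$,
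$$|m_tv|^2\le2\operatorname{tr}\Sigma_t+16k\log d\qquad\text{for all }t\le N .$$

Take a union bound over all $i$ and over a $d^{-2}$-net of the unit sphere of size at most $(3d^2)^k$. The total failure probability is at most $0.01$. On $\mathcal E$ we then have $|m_tv|\le|H_i^{1/2}v|$ at every net point, and hence $\|m_t\|\le2\|H_i\|^{1/2}$.

On $\mathcal E$ we also have $\|h\Gamma_i\|\le Ns_i^2\le kd^2$ for $i\ge1$. Thus $\lambda I\preceq H_i\preceq\lambda d^2I$ for all $i$. Approximating any unit $v$ by a net point gives
$$|m_tv|\le|H_i^{1/2}v|+3d^{-2}\|H_i\|^{1/2}\le2|H_i^{1/2}v| .$$
Therefore $\|m_tH_i^{-1/2}\|\le2$ for all $t$.

Finally, write $w_{t,i}=m_{t-1}^\top u_t+f_t$. The posterior covariance is at most $I$, so $\mathbb E|f_t|^2\le k$. By Markov's inequality, $\sum_t|f_t|^2\le\lambda N$ for all $i$, except with probability $(L+1)k/\lambda\le0.01$. On these events,
$$\sum_tw_{t,i}^\top H_i^{-1}w_{t,i}\le8N+\frac2\lambda\sum_t|f_t|^2\le10N .\qquad∎$$

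On the event of Lemma B.2, for each $i<L$,
$$\operatorname{tr}(H_i^{-1}H_{i+1})\le20ha_{i+1}^2N+k\frac{\ell_{i+1}}{\ell_i}\le(1+20\xi)\,k\,\frac{\ell_{i+1}}{\ell_i}.$$
Apply the arithmetic–geometric mean inequality to the eigenvalues of $H_i^{-1}H_{i+1}$, and multiply over $i$. Since $H_0=\lambda\ell_0I$,
$$(\det H_L)^{1/k}\le\lambda D(1+20\xi)^L\le\lambda D(1+40\xi L).$$
Let $\mu$ be the least eigenvalue of $\Gamma_L$. The least eigenvalue of $H_L$ is $\lambda D+2h\mu$, so
$$2h\mu\le40\xi L\lambda D\le8000\,\xi d\log d=\frac d{2L}\le2h .$$
Hence $\mu\le1$.

Now condition on the strategy's randomness, all responses, and $U_0,\dots,U_{L-1}$. This fixes $P$, $\Gamma_L$, and a unit eigenvector $v$ for $\mu$. On block $L$, the vector $U_Lv$ is conditionally Gaussian with covariance $(1+\mu)^{-1}I_h$.

That block contains a subspace of dimension at least $h-r\ge3h/4$ orthogonal to the range of $P$. A noncentral chi-squared variable stochastically dominates a central one. So whenever $\mu\le1$, we have $|P^\perp U_Lv|^2\ge h/4$ with conditional probability at least $0.99$.

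By (13), with probability at least $0.96$ we have both $A\in\mathcal A_r$ and $\|P^\perp A^L\|\ge\bar\varepsilon/4>\varepsilon$. This contradicts the guarantee of the strategy. Therefore
$$N>\xi khg\ge\frac{c\,rd\,g_L(\varepsilon)}{L^3\log d},$$
which completes the proof of Theorem 1. ∎

## Appendix C. Proofs of Theorems 2–4

**Lemma C.1.** *Let $x\in\mathbb R^d$ have independent uniform signs on a fixed set of coordinates and zeros elsewhere, and be independent of all other unknowns. Suppose a trial returns $F(x,u_t)$ plus standard Gaussian noise, where $F$ may involve the other unknowns. Let $\Delta_aF$ be the change in $F$ when sign $a$ is flipped, and put*
$$J=\tfrac14\sum_t\sum_a\mathbb E|\Delta_aF(x,u_t)|^2 .$$
*Every projector $Q$ of rank at most $k$ computed by the strategy satisfies $\mathbb E|Qx|^2\le4J+2k$.*

*Proof.* By independence, the mutual information between $x$ and the data is at most the sum over $a$ of the information about $x_a$ given all other unknowns. By convexity, each summand is at most half the expected Kullback–Leibler divergence caused by flipping $x_a$. The Gaussian chain rule bounds the total by $J$.

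For fixed $Q$ and a standard Gaussian vector $G$,
$$\mathbb E\,e^{|Qx|^2/4}=\mathbb E\,e^{\langle QG,x\rangle/\sqrt2}\le\mathbb E\,e^{|QG|^2/4}\le2^{k/2}.$$
The Donsker–Varadhan inequality then gives $\frac14\mathbb E|Qx|^2\le J+\frac k2\log2$. ∎

**Proof of Theorem 2.** The upper bounds were proved in Section A.1.

For (a), the stimuli in (10) are independent of $(O,B)$. Since $A_B-A_0$ has rank at most $2r$,
$$\mathbb E|(A_B-A_0)O^\top u_t|^2\le\frac{2rs^2}d\,\mathbb E|u_t|^2. \tag{14}$$
Hence $N\ge cd^2/\varepsilon^2$.

For (b), take $A=2\varepsilon\,e_1x^\top/\sqrt d$ with $x$ uniform on $\{\pm1\}^d$. Then $J\le4N\varepsilon^2/d$ in Lemma C.1. If $\|\widehat A-A\|\le\varepsilon$, the projector $Q$ onto $\widehat A^\top e_1$ satisfies $|Qx|^2\ge3d/4$. Success with probability $2/3$ forces $d/2\le4J+2$, and so $N\ge cd^2/\varepsilon^2$. ∎

**Proof of Theorem 3.** Let $|x|\le1$, with positive and negative parts $x_\pm$. Both vectors $\gamma x_\pm/\sqrt d$ lie in $\mathcal U_\gamma$. Play each $\lceil2d/\gamma^2\rceil$ times, subtract the average responses, and multiply by $\sqrt d/\gamma$. This gives $Ax$ with isotropic noise of variance at most one, which we top up to one. A trial of (1) thus costs $O(d/\gamma^2)$ trials with $\mathcal U_\gamma$. Since $g_L(\varepsilon)\le e\varepsilon^{-2}$ here, Theorem 1 gives the upper bound.

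The open-loop bound follows from (10), (14) and $|u|^2\le\gamma$.

For the closed-loop lower bound, let $\Pi_B$ project onto the range of $A_B-A_0$, which has dimension at most $2r$. Let $\vartheta$ be uniform on the unit sphere. Jensen's inequality over the length of a standard Gaussian vector $G$ gives
$$\mathbb E\,e^{d|\Pi_B\vartheta|^2/4}\le\mathbb E\,e^{|\Pi_BG|^2/4}\le2^r .$$
The polytope $\mathcal U_\gamma$ has at most $(d+1)^\gamma$ vertices, each of squared norm at most $\gamma$. Therefore
$$\mathbb E\max_{u\in\mathcal U_\gamma}|(A_B-A_0)O^\top u|^2\le\frac{4s^2\gamma}d\big(r+\gamma\log(d+1)\big).$$
With $r\le\gamma$, inequality (10) gives $N\ge c\,rd^2/(\gamma^2\varepsilon^2\log d)$. ∎

**Proof of Theorem 4.** For the upper bound, ignore all frames after the first.

In Section B.1 all powers of $A$ coincide, so recording $\tau$ frames multiplies the divergence by $\tau$. This gives $N\ge c\,rd/(\tau\varepsilon^2)$. It remains to treat the case $g>\bar\varepsilon^{-2}$ of Section B.2, in which $L\le r$.

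Take the weights of Lemma B.1, with $s_{L+1}=0$. Let $x_0,\dots,x_L$ be independent uniform sign vectors on disjoint blocks of size $h=\lfloor d/(L+1)\rfloor$. Put
$$q_i=x_i/\sqrt h,\qquad A=\sum_{i=1}^Ls_iq_iq_{i-1}^\top\in\mathcal A_r .$$
Flipping coordinate $a$ of $x_i$ changes $A^ju$ by
$$\pm\frac2{\sqrt h}\Big(s_{i-j+1}\cdots s_i\,\langle q_{i-j},u\rangle\,e_a+s_{i+1}\cdots s_{i+j}\,u_a\,q_{i+j}\Big).$$
The two terms are orthogonal, and terms with indices out of range are absent.

Let $J_i$ be the quantity in Lemma C.1 for $x_i$. That lemma gives $\mathbb E\langle x_l,u_t\rangle^2\le4J_l+2$. Summing over $a$, $j$ and $t$, we get
$$J_i\le\frac Nh\Big(\sum_{l<i}(s_{l+1}\cdots s_i)^2(4J_l+2)+Ls_{i+1}^2\Big).$$
By Lemma B.1, $\ell_l\ge1$, $s_{i+1}^2\le\ell_i/g$, and $(s_{l+1}\cdots s_i)^2\ell_l\le\ell_i/g$ for $l<i$. Put $\xi'=7LN/(hg)$. If $\xi'\le1$, induction on $i$ gives $J_i\le\xi'\ell_i$. Lemma C.1 then yields
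$$\mathbb E|Px_L|^2\le4\xi'D+2r .$$

On the other hand, $A^L=\bar\varepsilon\,q_Lq_0^\top$, so accuracy implies $|Px_L|^2\ge24h/25$. Hence $\mathbb E|Px_L|^2\ge h/2$. Once $h\ge8r$, this forces $\xi'\ge\min\{1,h/(16D)\}$, which is bounded below by a positive constant. Thus $N\ge c_r\,d\,g_L(\varepsilon)$. ∎
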